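# A CRITICAL HESSIAN THRESHOLD FOR BACKTRACKING NEWTON METHODS IN ENTROPIC OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Proximal-Sinkhorn-Newton (PSN) method for entropic optimal transport (OT) deletes the off-diagonal Hessian entries below the gradient norm and uses no diagonal loading. Its known complexity bound is exponential in the regularization parameter $\beta$. We determine when such a method can be polynomial. Consider Newton's method with Armijo backtracking and threshold $\|\nabla f\|_2^p$, run in exact arithmetic from zero potentials on $n\times n$ costs in $[0,1]$. Its iteration count is polynomial in $n$, $\beta$, the inverse of the smallest marginal entry and the number of accurate digits if and only if $p=1$. For every $p>1$, and for the exact Hessian, we construct instances with $\beta=n$ on which marginal error $\mathrm e^{-n}$ requires $2^{\Omega(n^{1/5})}$ updates, however Sinkhorn sweeps are interleaved. With exact line search, $n^{\Omega(\log n)}$ updates are required. Deleting Hessian entries can therefore make Newton's method exponentially faster. Finally, PSN as specified takes exponentially many sweeps in $\beta$ on a $2\times2$ problem, because its line search is capped.

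**Keywords:** Optimal transport, Newton method, Hessian sparsification, Lower bounds.

## 1 INTRODUCTION

Let $C\in[0,1]^{n\times n}$ be a cost matrix with $n\ge2$. Let $a,b$ be positive probability vectors whose smallest entry is $\mu$. Entropic OT (Cuturi, 2013) with parameter $\beta$ is solved by minimizing the dual function

$$f(z)=\sum_{i,j}P_{ij}(z)-a^\top x+b^\top y,\qquad P_{ij}(z)=Q_{ij}\mathrm e^{x_i-y_j},\quad Q_{ij}=\mathrm e^{-\beta C_{ij}},\tag{1}$$

over $z=(x,y)$ with $y_n=0$. The marginal error is $\rho=\|\nabla f\|_2$, and $\rho_{th}\le1/2$ denotes the tolerance. A Sinkhorn sweep normalizes the rows of $P$ and then its columns.

**Hessian sparsification.** Brauer et al. (2017) applied Newton's method to (1). Tang et al. (2024) and Tang & Qiu (2024) made its steps cheaper by discarding small Hessian entries. PSN (Anonymous, 2027) discards the entries below $\tau=\|\nabla f\|_2$, removes diagonal loading, and falls back on Sinkhorn sweeps when five trial steps fail. Its threshold is chosen to preserve local quadratic convergence. Its complexity theorem concerns a surrogate that runs Sinkhorn until the quadratic phase begins, and the bound is exponential in $\beta$.

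**Global complexity.** Polynomial bounds are known for Newton methods with a box constraint (Cohen et al., 2017; Allen-Zhu et al., 2017) or with loading proportional to the gradient norm (Doikov, 2023). He (2026) gives lower bounds for box-constrained methods by limiting the movement in one step. For unregularized Newton steps, the general upper bound is exponential in the diameter of the sublevel set (Karimireddy et al., 2018). That paper also gives a sum of exponentials on which one exact line search makes almost no progress. Jarre & Toint (2016) construct strictly convex functions on which Newton's method with line search fails. Neither example gives a superpolynomial iteration count for (1), and we know of no earlier such result for the exact Hessian with an uncapped line search.

This leaves the following question.

> Can the complexity of PSN be made polynomial, and does a more accurate Hessian help?

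Let $\mathrm N_p$ be Newton's method with threshold $\tau=\rho^p$ and uncapped Armijo backtracking (Section 2). The method $\mathrm N_\infty$ uses the exact Hessian. Near the solution of a fixed instance all these methods coincide, so local analysis cannot distinguish them. Global analysis singles out one.

**Theorem 1 (Critical Threshold).** *Let $p\in(0,\infty]$. Started at $z=0$, $\mathrm N_p$ reaches $\rho\le\rho_{th}$ on all instances within a number of steps polynomial in $n$, $\beta$, $1/\mu$ and $\log(1/\rho_{th})$ if and only if $p=1$.*

Theorem 1 follows from Theorems 2–4. Our contributions are the following.

- **A polynomial bound at the PSN threshold.** For $p=1$, backtracking alone suffices, without loading or a fallback (Theorem 2).
- **Lower bounds for every other exponent.** The main construction makes $\mathrm N_p$ simulate a counter for every $p>1$ (Theorem 3). A small example handles $p<1$ (Theorem 4). Both allow interleaved Sinkhorn sweeps.
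- **A lower bound for PSN itself.** With its capped line search, PSN is exponential in $\beta$ in the worst case, even after its proximal warm start (Theorem 5).

## 2 THRESHOLDED NEWTON METHOD FOR ENTROPIC OPTIMAL TRANSPORT

Function (1) is the PSN dual after a rescaling and an affine change of variables. These changes affect neither the iterates nor $\rho$. Arithmetic and linear solves are exact throughout.

For an entry $e=(i,j)$, define $\chi_e$ by $\chi_e^\top z=x_i-y_j$, and write $\Delta_e=\chi_e^\top\Delta$. Put $g=\nabla f$ and $H=\nabla^2f=\sum_eP_e\chi_e\chi_e^\top$. An entry is *dropped* if $P_e<\tau$ and *kept* otherwise. The matrix $\hat H$ is $H$ with the off-diagonal elements of dropped entries set to zero. The diagonal is unchanged.

The Newton direction is $\Delta=-\hat H^{-1}g$. Put $\lambda^2=\Delta^\top\hat H\Delta$ and $\psi(s)=\mathrm e^s-1-s$. Then

$$\varphi(\alpha):=f(z+\alpha\Delta)-f(z)=-\alpha\lambda^2+\sum_eP_e\,\psi(\alpha\Delta_e).\tag{2}$$

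*Backtracking* takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\varphi(\alpha)\le-c_1\alpha\lambda^2$, for a fixed $c_1\in(0,\frac12]$. The *curvature condition* is $\varphi'(\alpha)\ge c_2\varphi'(0)$, for a fixed $c_2\in(c_1,1)$.

The matrix $\hat H$ is the Laplacian of a resistor network on the rows and columns, grounded at column $n$. A kept entry joins its row to its column with conductance $P_e$. A dropped entry joins each of them to the ground with conductance $P_e$.

**Lemma 1 (Network Estimates).**

*(a) $\sum_eP_e\Delta_e^2\le2\lambda^2$.*

*(b) If $e$ is kept, then $P_e|\chi_e^\top\hat H^{-1}r|\le\|r\|_1$ for all $r$, and $\|\hat H^{-1}\chi_e\|_\infty\le1/P_e$.*

*(c) If kept entries of weight at least $\nu$ connect a row or column $u$ to the ground, then its unit vector satisfies $\|\hat H^{-1}\mathbf e_u\|_\infty\le2n/\nu$.*

*(d) Let $S$ be a set of rows and columns that avoids the ground, and suppose all entries with exactly one endpoint in $S$ are dropped. Let $W_u$ be the dropped weight at $u$. Then*

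$$\sum_{u\in S}W_u\Delta_u=a(S)-b(S)-F_S,\qquad |F_S|\le\sum_{u\in S}W_u,$$

*where $F_S$ is the mass that $P$ sends out of $S$ minus the mass it sends in.*

**Theorem 2 (Polynomial Complexity at $p=1$).** *Let $G=f(z_0)-\min f$ and $D=\beta+(1+G)/\mu$. From any $z_0$, $\mathrm N_1$ reaches $\rho\le\rho_{th}$ in*

$$O\big(n^{7/2}D^2\log(nD/\rho_{th})\big)$$

*steps. For $z_0=0$ one has $G\le n^2+\beta$.*

Dropped entries act like the gradient regularization of Doikov (2023), but only where such entries exist. Step sizes can thus still be exponentially small. Part (d) shows that, during a run of short steps, each weakly attached cluster moves essentially in one direction. This bounds the length of the run. The resulting bound is weaker than those for explicit loading, and we do not claim that its exponents are sharp.

## 3 LOWER BOUNDS FOR OTHER THRESHOLDS

An *update* is a Newton step with threshold $\rho^p$ or a Sinkhorn sweep. The two kinds may be mixed in any order.

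### 3.1 Smaller thresholds and the exact Hessian

**Theorem 3 (Lower Bounds for $p>1$).** *Fix $p\in(1,\infty]$. There is $c>0$ such that each statement below holds for infinitely many $n$, on an instance with $\beta=n$ and $\mu\ge1/(2n)$, started at $z=0$.*

*(i) If step sizes are chosen by backtracking, then $\rho>\mathrm e^{-n}$ during the first $2^{cn^{1/5}}$ updates.*

*(ii) If each step size is chosen by backtracking or by exact minimization of $\varphi$, then $\rho>\mathrm e^{-n}$ during the first $n^{c\log n}$ updates. All these steps satisfy the curvature condition.*

By Theorem 2, $\mathrm N_1$ solves both families in $n^{O(1)}$ steps.

The instance is a counter, in the spirit of Klee & Minty (1972). It contains vertices called *pistons*, each with a small supply and a weak connection to the ground. The piston with the largest Newton displacement dictates the step size, so the others barely respond to their own supplies. Its motion displaces lighter pistons, which must all return before any heavier piston can move again.

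The OT structure creates two obstacles. First, each exponential in (1) involves only two potentials, whereas a counter must react to the difference of two pistons. We compute this difference at the midpoint of a long path, tuned so that Newton steps cancel its first-order errors. Second, the maximum principle prevents a passive vertex from moving farther than the vertices that drive it, so displacements decay from level to level. We restore them by placing a piston between two constraints that recede in opposite directions.

### 3.2 Larger thresholds

**Theorem 4 (Lower Bound for $p<1$).** *Fix $p\in(0,1)$. For all small $\varepsilon$ there is a $4\times4$ instance with $\beta=2\log(1/\varepsilon)$ and $\mu\ge1/5$ such that, from $z=0$ and with backtracking, $\rho\ge\varepsilon/2$ during the first $\Omega(\varepsilon^{p-1})$ updates.*

## 4 THE PROXIMAL-SINKHORN-NETWON METHOD

PSN has the critical threshold, but it only tries $\alpha\in\{1,\dots,2^{-4}\}$. Its warm start, IP-EOT, takes $\lceil\beta/\Delta\hat\beta\rceil$ proximal steps with one sweep each. We initialize its column scaling at the all-ones vector. The recommended values of $\Delta\hat\beta$ are 25 and 50.

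**Theorem 5 (Capped Line Search).** *Let $\beta$ be large, $\varepsilon=\mathrm e^{-\beta/4}$, and*

$$C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad a=(\tfrac12+\varepsilon,\tfrac12-\varepsilon),\qquad b=(\tfrac12,\tfrac12).$$

*Run PSN with $\Delta\hat\beta\ge25$ and $\rho_{th}<\varepsilon$, allowing any trial steps $\alpha\ge\mathrm e^{-\beta/3}$. During the first $\beta/(25\varepsilon)$ sweeps after the warm start, every Newton trial increases $f$, and $\rho\ge\varepsilon$.*

This matches the order $O(\beta/\rho_{th})$ of the known bound for plain Sinkhorn (Dvurechensky et al., 2018). Sinkhorn's slowness on nearly decomposable matrices is well known. The theorem shows that neither of the other two stages of PSN removes it.

## 5 CONCLUSION

The exponential dependence on $\beta$ is real for PSN as specified. Replacing its line search by uncapped Armijo backtracking removes this dependence, and changing the exponent of its threshold in either direction destroys polynomiality again.

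Our hard instances are adversarial and use tolerances with polynomially many digits. Theorems 3 and 4 concern a cold start. We have not determined the complexity of exact line search for $p\le1$, or the best exponents in Theorems 2 and 3.

## A PROOF FOR THE NETWORK ESTIMATES

Part (a) follows from $(s-t)^2\le2s^2+2t^2$.

The electrical flow from a unit source to the ground is acyclic, so it carries at most 1 on any resistor. Linearity gives the first claim of (b), and symmetry of $\hat H$ gives the second.

For (c), write $\mathbf e_u$ as a signed sum of the vectors $\chi_e$ along a path to the ground, and apply (b). For (d), sum the equations $\hat H\Delta=-g$ over $S$. The kept entries cancel. □

## B PROOF FOR POLYNOMIAL COMPLEXITY

**Step 1: the sublevel set.** Let $z^*$ be the minimizer and $P^*=P(z^*)$. For $f(z)\le f(z_0)$, put $\delta=z-z^*$. Then

$$\gamma:=f(z)-f(z^*)=\sum_eP^*_e\psi(\delta_e)\le G.$$

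Since $|s|\le\psi(s)+1$, also $\sum_eP_e^*|\delta_e|\le G+1$. Hence every row and every column has an entry with $\delta_e\ge-R$, where $R=(G+1)/\mu$.

Summing $P^*_{ij}P^*_{kl}\ge\mathrm e^{-2\beta}P^*_{il}P^*_{kj}$ over $k,l$ gives $P^*_{ij}\ge\mu^2\mathrm e^{-2\beta}$. Thus all $\delta_e\le U$ for some $U=O(D)$.

If $m$ is the smallest column coordinate of $\delta$, all coordinates therefore lie in $[m-R,m+U+R]$. The ground coordinate is zero, so $\|\delta\|_\infty=O(D)$. Consequently,

$$\gamma\le\|g\|_1\|\delta\|_\infty=O(\sqrt nD)\,\rho,\qquad \rho\le2\sum_e|P_e-P_e^*|\le4G+2.$$

Finally, $f(0)\le n^2$ and $f(z^*)=1-\sum_eP_e^*\log(P_e^*/Q_e)\ge1-\beta$, which bounds $G$ for $z_0=0$.

**Step 2: a potential.** The gradient after a step is

$$g^+=(1-\alpha)g+\alpha(H-\hat H)\Delta+\sum_eP_e\psi(\alpha\Delta_e)\chi_e.$$

By (2) and descent, $\sum_eP_e\psi(\alpha\Delta_e)\le\alpha\lambda^2$. The dropped entries have total weight at most $n^2\rho$, so Cauchy–Schwarz gives

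$$\|(H-\hat H)\Delta\|_1\le n\sqrt{2\rho}\,\lambda\le\rho/2+n^2\lambda^2.$$

Therefore $\rho^+\le(1-\alpha/2)\rho+2n^2\alpha\lambda^2$. The potential $\Phi=\rho+2n^2\gamma/c_1$ then satisfies

$$\Phi^+\le\Phi-\alpha\rho/2,\qquad \rho\le\Phi\le A\rho,\qquad A=O(n^{5/2}D).$$

Consider a *phase* that starts with potential $\Phi_0$ and consists of the steps taken while $\Phi>\Phi_0/2$. In this phase $\tau=\rho>\tau_*:=\Phi_0/(2A)$. Summing the decrease of $\Phi$ and of $\gamma$ gives $\sum\alpha\le4A$ and $\sum\alpha\lambda^2\le A\tau_*$.

A greedy partition splits the phase into $O(A)$ single steps and $O(A)$ *blocks* of consecutive steps, each block satisfying

$$\sum\alpha\le\frac1{100},\qquad \sum\alpha\lambda^2\le\frac{\tau_*}{100},\qquad\text{and hence}\qquad \sum\alpha\lambda\le\frac{\sqrt{\tau_*}}{100}.\tag{3}$$

**Step 3: blocks are short.** By Lemma 1(a) and descent, one step satisfies

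$$|\alpha\Delta_e|\le\alpha\lambda\sqrt{2/P_e},\qquad |P_e^+-P_e|\le\alpha\lambda\sqrt{2P_e}+\alpha\lambda^2.$$

By (3), an entry that starts the block below $\tau_*/2$ stays below $\tau_*$. An entry that starts at or above $\tau_*/2$ stays above $\tau_*/4$. Call the connected components formed by the latter entries *clusters*. Entries between clusters are dropped throughout the block.

Apply Cauchy–Schwarz and Lemma 1(a) along a path inside a cluster $S$. This shows that $\Delta$ oscillates by at most $4\lambda\sqrt{n/\tau_*}$ on $S$.

Choose a sign $\epsilon_S\in\{\pm1\}$ with $\epsilon_S(a(S)-b(S))\ge0$. By Lemma 1(d), a weighted mean of $\epsilon_S\Delta$ over $S$ is at least $-1$. This also holds for the cluster of the ground, where $\Delta$ vanishes. Thus

$$\epsilon_S\Delta_u\ge-1-4\lambda\sqrt{n/\tau_*}\qquad(u\in S).$$

By (3), each coordinate moves a total of at most $\sqrt n$ against its sign. Its net displacement is $O(D)$, and $D\ge n$, so its total variation in the block is $O(D)$.

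Every step in the block has $\alpha\le1/100$, so $2\alpha$ was rejected. If $2\alpha\Delta_e\le1$ held for all $e$, then $\psi(s)\le s^2$ for $s\le1$ would give $\varphi(2\alpha)\le-2\alpha\lambda^2+8\alpha^2\lambda^2$, and $2\alpha$ would be accepted. So some coordinate moves by at least $1/4$ in every step.

A block therefore has $O(nD)$ steps, and a phase has $O(n^{7/2}D^2)$. Initially $\Phi=O(n^2D)$, so $O(\log(nD/\rho_{th}))$ phases suffice. This proves Theorem 2. □

## C PROOF FOR SMALLER THRESHOLDS

### C.1 The instance

Let $K$ be large. There are levels $k=0,\dots,3K$. Put $h_0=2B+1$, with the following choices for the two parts of Theorem 3.

| | $B$ | $\sigma$ | $h_k$ for $k\ge1$ |
|---|---|---|---|
| Case (i) | $2$ | $K^2$ | $h_{k-1}+2B+1$ |
| Case (ii) | $2^K$ | $K^3$ | $2h_{k-1}+2B+1$ |

Set $T=B^K$, $q=2^{-\sigma}$, $\bar h=\sum_k(h_k+1)$, $L=4\sigma\bar h$ and $p'=\min(p,2)$. The weight scales are

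$$d_0=q^{\lceil(\bar h+1)/(p'-1)\rceil},\qquad \omega_k=d_kq^{h_k},\qquad d_{k+1}=q\omega_k,\qquad w=d_{3K+1}=d_0q^{\bar h}.$$

Congruences below are modulo 3. Level $k$ has *stroke* $\Lambda_k=9L$, $4L$ or $6L$ according as $k\equiv0$, $1$ or $2$. It has $2B$ pistons if $k\equiv0$, and one piston otherwise. The $j$-th piston $v$ of level $k$ has supply $d(v)=d_k$ and *nominal step* $\alpha_v=q^{h_k-j}$. Nominal steps are distinct powers of $q$, are at most $q$, and decrease with the level.

We build a directed graph with a ground vertex $o$. At positions $(x_s)$, an arc $s\to t$ with coefficient $Q_{st}$ has weight $Q_{st}\mathrm e^{x_s-x_t}$. Paths have their own interior vertices, which belong to the level of their pistons. For each level $k$, add the following.

1. **Stops.** Each piston $v$ has an arc $v\to c(v)$ with coefficient $d_k$. Its *ceiling* $c(v)$ is $o$ if $k=0$ or $k\equiv1$. Otherwise it is the piston of level $k-1$.
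2. **Springs.** Each piston $v$ has a path to $o$ with $\Lambda_k$ arcs of coefficient $\mathrm e\,d_k\alpha_v$.
3. **Levers.** If $k\equiv0$, group the pistons into $B$ consecutive pairs $(u,u')$. For each pair, add a path from $u$ to $\bar u'$ with $9L$ arcs of coefficient $\omega_k$.
4. **Triggers.** If $k\equiv1$, add an arc from the midpoint of each lever of level $k-1$ to the piston of level $k$, with coefficient $8d_k\mathrm e^{-9L/2}$. If $k\not\equiv1$ and $k>0$, add an arc from $\overline{c(v)}$ to each piston $v$, with coefficient $3d_k\mathrm e^{-2\Lambda_{k-1}}$.

Bars denote mirror copies. Every vertex $s\ne o$ has a copy $\bar s$, and $\bar o=o$. Every arc $s\to t$ has a copy $\bar t\to\bar s$ with the same coefficient. Set $d(\bar v)=-d(v)$ for pistons, and give all other vertices supply zero. Statements about pistons and arcs apply to their copies with signs reversed.

Each vertex is both a row and a column, and column $o$ is the ground. Put $Q_{ss}=1$, and $Q_{st}=w\mathrm e^{-30L}$ for all remaining non-arcs. The marginals are

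$$a_s=1+\max(d(s),0),\qquad b_s=1+\max(-d(s),0).$$

They have a common mass $Z\le2n$. We call $x_s$ the *position* of $s$ and $\theta_s=x_s-y_s$ its *defect*. Thus $P_{st}=Q_{st}\mathrm e^{x_s-x_t+\theta_t}$.

We have $n=\Theta(KBL)$. This is $\Theta(K^5)$ in case (i) and $2^{\Theta(K)}$ in case (ii). So $T$ has the size claimed in Theorem 3, and in both cases

$$n^{O(K)}\,T\sqrt q\to0.\tag{4}$$

We write $X\lesssim Y$ if $|X|\le n^{O(1)}Y$ with an absolute exponent, and $\tilde O(Y)$ for such a quantity.

We work without dividing $Q,a,b$ by $Z$. That normalization changes the method only by replacing the threshold $\|g\|_2^p$ with a smaller one. The proof uses only an upper bound on the threshold.

### C.2 The ideal dynamics

In an *ideal state*, each piston either *waits* at position $-\Lambda_k$ or *rests* at the position of its ceiling. Also $x_o=0$, $x_{\bar s}=-x_s$, all defects vanish, and positions along paths are interpolated linearly. In particular, the midpoint of a lever is at $(x_u-x_{u'})/2$.

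Initially the pistons of level 0 wait and all others rest. The *active* piston is the waiting piston with the smallest nominal step. In a transition, the active piston comes to rest. If it is the only piston of its level or the second of a pair, it also *fires* the next level, if there is one: all pistons of that level begin to wait.

A trigger from a lever is *armed* if $u$ rests and $u'$ waits. A trigger from $\overline{c(v)}$ is armed if $c(v)$ waits. Springs, levers, stops of resting pistons and armed triggers are *main* arcs. All other off-diagonal entries are *slack*.

**Lemma 2 (Ideal States).** *In every state reached:*

*(a) The ceiling of a waiting piston is at position 0.*

*(b) A trigger is armed exactly when the next transition fires its head and, for a lever trigger, the active piston belongs to that lever. Its weight is then $8d_k$ or $3d_k$, where $k$ is the level of its head.*

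*(c) Slack entries have weight below $w/2$.*

*Moreover, the last piston of level 0 still waits after $T$ transitions.*

*Proof.* Levels deeper than the active one rest. After level $k$ fires level $k+1$, levels $0,\dots,k$ do not change until all deeper levels rest again. Pistons within a level come to rest in order of $j$. These facts give (a) and the first claim of (b) by induction.

An armed lever has its midpoint at $9L/2$, and the head of its trigger is at $0$. For the other armed triggers, the tail is at $\Lambda_{k-1}$ and the head is at $-\Lambda_{k-1}$. This gives the stated weights.

An unarmed lever has its midpoint at $0$, so its trigger has weight at most $8d_k\mathrm e^{-L/2}$. Any other unarmed trigger has weight

$$3d_k\exp(-x_{c(v)}-x_v-2\Lambda_{k-1}).$$

Here either $x_v=x_{c(v)}\ge-\frac23\Lambda_{k-1}$, or $x_{c(v)}=0$ and $x_v=-\frac32\Lambda_{k-1}$. So the same bound holds. The stop of a waiting piston has weight $d_k\mathrm e^{-\Lambda_k}$. Since $\mathrm e^{-L/2}\le q^{2\bar h}$ and all $|x_s|\le9L$, part (c) follows.

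Each pass through a level $k\equiv0$ with $k<3K$ causes $B$ passes through level $k+3$. At least $(B-1)B^{K-1}\cdot2B\ge T$ transitions therefore precede the move of the last piston of level 0. □

Let $P^0$ be the plan in the initial state. The OT instance has

$$\beta=n,\qquad C_{st}=-\tfrac1n\log(P^0_{st}/Z),\qquad\text{marginals }a/Z,\ b/Z.$$

Its point $z=0$ corresponds to the initial state. The logarithms are $O_p(L)$ and $n\ge KL$, so $C\in[0,1]^{n\times n}$ for large $K$.

### C.3 One Newton step

The *error* of a vertex is the distance from its position to its ideal position. Call $z$ *close* to an ideal state if all errors are at most $\sqrt q$ and all $|\theta_s|\le n^2d_0$.

At a close point $\|g\|_1\lesssim d_0$, so the choice of $d_0$ gives $\tau\le w$. Main arcs have weight at least $w/(10q)$. Hence main arcs and diagonal entries are kept.

Let $v$ be the active piston, $k$ its level, and $M=\Lambda_k/\alpha_v\ge1/q$. Using the actual weights, define a vector $\xi$ level by level. It takes the same value on row $s$ and column $s$.

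- Put $\xi_o=0$, and $\xi_u=0$ for waiting pistons $u\ne v$.
- Put $\xi_v=d_k\sum_e1/P_e$, summed over the spring of $v$. Define $\xi_{\bar v}<0$ likewise from its own spring.
- For a resting piston, $\xi$ is the $P_e$-weighted average of $\xi$ at the other ends of its stop and of its armed trigger, if it has one.
- Along each path, interpolate $\xi$ so that all arcs carry the same current $P_{st}(\xi_s-\xi_t)$.

At an ideal state, $\alpha_v\xi$ is exactly the displacement to the next ideal state. Indeed, $\alpha_v\xi_v=\Lambda_k$. A piston fired by a lever moves by $-\frac89\cdot\frac{9L}2=-4L$. Any other fired piston moves from $-\Lambda_k$ by $\frac{1-3}4\Lambda_k$ and reaches $-\frac32\Lambda_k=-\Lambda_{k+1}$. The remaining resting pistons follow their ceilings.

At a close point, the same holds up to $\tilde O(\sqrt q)$. Also $\|\xi\|_\infty=(1+o(1))M$, because all other values are averages.

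**Lemma 3 (One Step).** *At a close point:*

*(a) $\|\Delta-\xi\|_\infty\lesssim qM$.*

*(b) After a step of size $\alpha_v$, the errors of $v$ and $\bar v$ are $\tilde O(q)$.*

*(c) Backtracking returns $\alpha_v$.*

*(d) In case (ii), $\alpha_v$ satisfies the curvature condition. The exact minimizer $\alpha^*$ satisfies $(\alpha^*-\alpha_v)M\lesssim q+E$, where $E$ is the larger error of $c(v)$ and its copy.*

*Proof.* **(a)** Assign a scale $\nu_s$ to each vertex:

- $1$ for $o$;
- $d(u)$ for a resting piston $u$;
- $d(u)\alpha_u$ for a waiting piston $u$, and for the interior of the spring of any piston $u$;
- $\omega_l$ for the interior of a lever of level $l$.

Main arcs and diagonal entries of weight at least $\nu_s/10$ connect $s$ to the ground. By Lemma 1(c), the unit vectors of row $s$ and column $s$ have images under $\hat H^{-1}$ of size $\tilde O(1/\nu_s)$. Moreover $1/\nu_s\le q/w$.

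Let $\mathbf e_s$ be the unit vector of row $s$. Then

$$-g=\sum_sd(s)\mathbf e_s+\sum_s(b_s-P_{ss})\chi_{ss}-\sum_{s\ne t}P_{st}\chi_{st}=r_1+r_2,$$

where $r_1=d_k(\mathbf e_v-\mathbf e_{\bar v})$. By Lemma 1(b,c), each term $r$ of $r_2$ has $\|r\|_1\lesssim d_0$ and $\|\hat H^{-1}r\|_\infty\lesssim1$, with one exception. For the supply of a waiting piston $u\ne v$, the two bounds are $d(u)$ and $\tilde O(1/\alpha_u)$, where $1/\alpha_u\le q/\alpha_v$. Hence

$$\|\hat H^{-1}r_2\|_\infty\lesssim qM,\qquad r_2^\top\hat H^{-1}r_2\lesssim d_0+\max_{u\ne v\text{ waiting}}d(u)/\alpha_u.\tag{5}$$

Next let $I_{st}=P_{st}(\xi_s-\xi_t)$ on main arcs, and let $J_s$ be the net such current leaving $s$. Since $\chi_{st}=\mathbf e_s-\mathbf e_t+\chi_{tt}$,

$$\hat H\xi=\sum_sJ_s\mathbf e_s+\sum_{s\to t\text{ main}}I_{st}\chi_{tt}+r_3.$$

Here $r_3$ comes from slack entries and has coordinates $\tilde O(wM)$. We also have $I_{st}\lesssim d_0M\le qM$. So the last two terms have images $\tilde O(qM)$ under $\hat H^{-1}$.

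At each $s\ne o$, the arcs used to define $\xi_s$ carry net current exactly $r_1(s)$. For a waiting piston, these are the arcs of its spring. Every other main arc at $s$ has weight $O(q\nu_s)$: it is the spring of a resting piston, a lever arc at a piston, or an arc of the next level. At $o$, all arcs have weight $O(q)$. Thus $J_s-r_1(s)\lesssim q\nu_sM$ everywhere, and

$$\|\hat H^{-1}r_1-\xi\|_\infty\lesssim qM.$$

With (5), this proves (a). It also gives

$$\lambda^2=d_k(|\xi_v|+|\xi_{\bar v}|)+r_2^\top\hat H^{-1}r_2+\tilde O(qd_kM).\tag{6}$$

In particular, $(2-o(1))d_kM\le\lambda^2\le\|g\|_1\|\Delta\|_\infty\lesssim d_0M$.

**(b)** For an arc $e=(s,t)$ of a path, let the *distortion* $\eta_e$ be $x_s-x_t$ minus its mean along the path. Distortions sum to zero and are $O(\sqrt q)$. Write $x_v=-\Lambda_k+\delta$. Summing over the spring of $v$ gives

$$\alpha_v\xi_v=\sum_e\exp\big(-\delta/\Lambda_k-\eta_e+\tilde O(q)\big)=\Lambda_k-\delta+\tilde O(q).$$

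The first-order error cancels, and (a) gives the claim. The proof for $\bar v$ is identical.

**(c)** Let $0\le\alpha\le\alpha_v+1/M$. Let $P_\pm(\alpha)$ be the weights of the stops of $v$ and $\bar v$ at $z+\alpha\Delta$.

Main arcs and diagonal entries have $\alpha\Delta_e\le2$. Indeed, in an ideal transition the log-weight of a path arc rises by at most 1, and main stops and triggers do not gain weight. By Lemma 1(a), these entries contribute $O(\alpha\lambda^2)=O(q\lambda^2)$ to $\varphi'(\alpha)+\lambda^2$.

Apart from the two stops, a slack entry either remains slack in the next state or becomes an armed trigger of level greater than $k$. Log-weights are affine in $\alpha$, so its weight stays $O(d_{k+1})=O(qd_k)$. Therefore

$$\varphi'(\alpha)=-(1-O(q))\lambda^2+|\xi_v|P_+(\alpha)+|\xi_{\bar v}|P_-(\alpha)+\tilde O(qd_kM).\tag{7}$$

By Lemma 2(a), $P_\pm(\alpha_v)=(1+o(1))d_k$. Integrating (7) gives

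$$\varphi(\alpha_v)\le-(1-o(1))\alpha_v\lambda^2+O(d_k).$$

Since $\alpha_v\lambda^2\ge\Lambda_kd_k$, the step $\alpha_v$ passes the Armijo test.

At $2\alpha_v$, the stop of $v$ contributes at least $\frac14d_k\mathrm e^{\Lambda_k}\ge\frac14d_0q^{\bar h}\mathrm e^{4L}$ to the sum in (2). This exceeds $2\alpha_v\lambda^2\lesssim d_0$. So $\varphi(2\alpha_v)>0$, and by convexity all larger steps fail too. As $\alpha_v$ is a power of $\frac12$, backtracking returns it.

**(d)** In case (ii), the recursion for $h_k$ ensures that $d(u)/\alpha_u\le q\,d_k/\alpha_v$ whenever $\alpha_u>\alpha_v$. It also gives $d_0\le q\,d_k/\alpha_v$. By (5), the middle term of (6) is then $\tilde O(qd_kM)$. Equation (7) becomes

$$\varphi'(\alpha)=|\xi_v|(P_+(\alpha)-d_k)+|\xi_{\bar v}|(P_-(\alpha)-d_k)+\tilde O(qd_kM).$$

By (a) and (b),

$$\log(P_\pm(\alpha)/d_k)=(1+o(1))(\alpha-\alpha_v)M+\tilde O(q+E).$$

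Hence $\varphi'(\alpha_v)=o(\lambda^2)$, and $\varphi'$ changes sign within $\tilde O(q+E)/M$ of $\alpha_v$. □

### C.4 Errors do not accumulate

Associate one ideal transition with each Newton step, and none with a Sinkhorn sweep. Suppose the iterate was close before each of the first $t\le T$ updates. We show that it is close after update $t$.

**Defects and sweeps.** Each row and column has off-diagonal mass $O(nd_0)$. A row or column normalization therefore makes all defects $O(nd_0)$. Including the shift that restores $y_o=0$, a sweep moves positions by $\tilde O(d_0)=\tilde O(q)$.

By Lemma 1(b), a Newton step changes a defect by $O(\alpha\|g\|_1)\lesssim qd_0$. By (4), all defects remain below $n^2d_0$.

Let $E_l$ be the largest error, through update $t$, of a vertex of level at most $l$. Give the ground level $-1$. Then $E_{-1}\lesssim q$, since $x_o=\theta_o$. We claim that

$$E_l\lesssim E_{l-1}+Tq.\tag{8}$$

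**Pistons.** Follow a piston $u$ of level $l$ through one cycle.

1. After its own step, its error is $\tilde O(q+E_{l-1})$ by Lemma 3(b,d), regardless of its earlier history. Its initial error is zero.
2. While it rests and is not being fired, $\xi_u=\xi_{c(u)}$. So $x_u-x_{c(u)}$ changes by $\tilde O(q)$ per update, and the error of $u$ remains $\tilde O(E_{l-1}+Tq)$.
3. When it is fired, its displacement is, up to $\tilde O(q)$, a weighted average of the displacements of two vertices of smaller level. These displacements have size $O(L)$ and differ from their ideal values by at most $2E_{l-1}$. The weights have relative error $\tilde O(E_{l-1}+Tq)$. So the new error of $u$ is again $\tilde O(E_{l-1}+Tq)$.
4. While it waits and is not active, $\xi_u=0$. Its error grows by $\tilde O(q)$ per update.

**Paths.** In a Newton step, let $m$ be the mean increment of $x_s-x_t$ along a path, and let $m_0$ be its ideal value. Then $m=m_0+\tilde O(\sqrt q)$.

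By Lemma 3(a), the increments are proportional to $1/P_e$ up to $\tilde O(q)$. Thus arc $e$ receives $m(1-\eta_e)+\tilde O(q)$, and

$$\eta_e^+=(1-m_0)\eta_e+\tilde O(q).$$

When a piston at an end of the path is active, $m_0=1$, because the number of arcs equals the stroke. Such a step resets the distortions to $\tilde O(q)$.

Between two resets, $m_0$ is nonzero at most three times: at most twice when the piston follows its ceiling, and once when it is fired. In those steps $|m_0|\le1$. Hence all distortions are $\tilde O(Tq)$. The error of an interior vertex is at most the larger endpoint error plus $n\max_e|\eta_e|$. This proves (8).

Iterating (8) gives $E_{3K}\le n^{O(K)}Tq$, which is below $\sqrt q$ by (4). The induction is complete.

**The marginal error.** Throughout these updates, the last piston $u$ of level 0 waits. The off-diagonal entries in its row and column have total weight $\tilde O(qd_0)$, whereas $a_u-b_u=d_0$. Its two gradient coordinates therefore sum to $-(1-o(1))d_0$. After normalization,

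$$\rho\ge d_0/(6n)=\mathrm e^{-O_p(L)}>\mathrm e^{-n}.$$

This proves Theorem 3. □

## D PROOF FOR LARGER THRESHOLDS

Put $w=(\varepsilon/2)^p/10$. Let $Q_{ii}=\frac14-w$ and $Q_{12}=Q_{21}=Q_{34}=Q_{43}=w$, and let all other entries equal $\varepsilon^2$. Take

$$C_{ij}=-\beta^{-1}\log Q_{ij},\qquad a=\tfrac14\mathbf 1+\varepsilon(1,1,-1,-1),\qquad b=\tfrac14\mathbf 1.$$

Then $\|g(0)\|_1=O(\varepsilon)$.

Suppose $\|z\|_\infty\le1$. The four gradient coordinates of rows and columns 1 and 2 sum to $-2\varepsilon+O(\varepsilon^2)$, so $\rho\ge\varepsilon/2$. The four entries with coefficient $w$ are therefore dropped. They meet every row and column, which gives $\lambda^2\ge\mathrm e^{-2}w\|\Delta\|_\infty^2$.

Since $\alpha\le1$, a Newton step decreases $f$ by $\Omega(w)$ times its squared $\ell_\infty$ length. A row normalization with displacement $\delta$ decreases $f$ by $\sum_ia_i\psi(-\delta_i)=\Omega(\|\delta\|_\infty^2)$, since $\|\delta\|_\infty=O(1)$. The same holds for columns, and restoring the gauge at most doubles the length.

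Count the two halves of a sweep separately. If $z_0,\dots,z_{t-1}$ lie in the unit box, Cauchy–Schwarz and convexity give

$$\|z_t\|_\infty^2\le O(t/w)\,\big(f(0)-f(z_t)\big)\le O(t\varepsilon/w)\,\|z_t\|_\infty.$$

Leaving the box thus takes $\Omega(w/\varepsilon)=\Omega(\varepsilon^{p-1})$ updates. This proves Theorem 4. □

## E PROOF FOR THE CAPPED LINE SEARCH

Put $X=x_1-x_2$ and $Y=y_1-y_2$. For a kernel with diagonal entries 1 and off-diagonal entries $\kappa\le1$, a sweep is

$$X\leftarrow\log(a_1/a_2)+h(Y),\qquad Y\leftarrow h(X),\qquad h(s)=\log\frac{\kappa+\mathrm e^s}{1+\kappa\mathrm e^s}.$$

We have $|h(s)|\le|s|$ and $\log(a_1/a_2)\le5\varepsilon$.

Step $t$ of IP-EOT reuses the previous column scaling. It therefore applies such a sweep to $2Y_{t-1}-Y_{t-2}$, with $Y_0=Y_{-1}=0$. Induction gives $|X_t|,|Y_t|\le5\varepsilon\,3^t$. This is at most 1 for $t\le\beta/25+1$ and large $\beta$.

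Each later sweep raises this bound by at most $5\varepsilon$. So $|X|\le\beta/4$ for the next $\beta/(25\varepsilon)$ sweeps, provided no Newton step is accepted.

After each sweep the columns sum to $\frac12$. Also $P_{12}=\mathrm e^{X-\beta}P_{22}$ and $P_{21}=\mathrm e^{-X-\beta}P_{11}$. Hence

$$\tfrac14\mathrm e^{-5\beta/4}\le P_{12},P_{21}\le\tfrac12\mathrm e^{-3\beta/4},\qquad \rho=\sqrt2\,|\varepsilon-P_{12}+P_{21}|\in[\varepsilon,2\varepsilon].$$

Exactly the two off-diagonal entries are dropped. Lemma 1(b) gives $|\Delta_{x_1}-\Delta_{y_1}|\le1$ and $|\Delta_{x_2}|\le1$. Lemma 1(d), applied to row 1 and column 1, gives

$$P_{12}\Delta_{x_1}+P_{21}\Delta_{y_1}\ge\varepsilon/2.$$

Therefore $\Delta_{x_1}\ge\mathrm e^{\beta/2}/3$, and $\lambda^2\le\|g\|_1\|\Delta\|_\infty\le\Delta_{x_1}$.

For a trial step $\alpha\ge\mathrm e^{-\beta/3}$, put $s=\alpha\Delta_{x_1}\ge\mathrm e^{\beta/6}/3$. By (2),

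$$\varphi(\alpha)\ge-s+\tfrac14\mathrm e^{-5\beta/4}\psi(s)>0.$$

Every trial is rejected, so either refinement branch of PSN performs only Sinkhorn sweeps. This proves Theorem 5. □
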